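# HOW FAR BARRIER SMOOTHING CAN BE ACCELERATED UNDER A LOCAL CURVATURE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The analytic step size of barrier smoothing uses a local curvature constant, which can be far below its global bound. This paper determines how much acceleration is compatible with that advantage. We fix the smoothing parameter and bound the local constant and the gradient norm only along the gradient flow from the starting point. The optimal dimension-free rate of deterministic black-box methods on the smoothed problem is then $k^{-4/3}$, compared with $k^{-2}$ under a global bound. A momentum method attains this rate, given the local bound and a bound on the distance to a solution. An example with a barrier of parameter 3 matches its complexity up to an absolute constant.

**Index Terms**— Self-concordant barrier, smoothing, acceleration, local smoothness, oracle complexity.

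## 1. INTRODUCTION

We study the convex problem

$$\min_{x\in\mathbb R^n}\Big\{f(x):=\max_{y\in\mathcal Y}\{\langle Ax,y\rangle-G(y)\}+\langle c,x\rangle\Big\}.\tag{1}$$

Here $\mathcal Y$ is a convex body with a $\nu$-self-concordant barrier $b$, and $G$ is closed, convex and finite somewhere in $\operatorname{int}\mathcal Y$. As an alternative to Nesterov's smoothing [2], Tran-Dinh, Li and Cevher [1] fix $\sigma>0$ and minimize

$$f_\sigma(x):=\max_{y\in\operatorname{int}\mathcal Y}\{\langle Ax,y\rangle-G(y)-\sigma b(y)\}+\langle c,x\rangle.\tag{2}$$

The maximizer $y(x)$ gives the gradient $\nabla f_\sigma(x)=A^Ty(x)+c$ and the local constant

$$c_A(x):=\|A^T\nabla^2b(y(x))^{-1}A\|^{1/2}.$$

Their gradient method uses the step size $\sigma/(c_A(c_A+\|\nabla f_\sigma\|))$. After an initial phase, its error is $\mathcal O(\bar c_A^2d_0^2/(\sigma k))$, where $\bar c_A\ge\sup_xc_A(x)$ and $d_0$ bounds the distance from $x^0$ to a minimizer. Their proof needs the bound $\bar c_A$ only at the iterates, so the method benefits whenever the curvature along its path is small. They leave acceleration as future work.

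A fast gradient method has error $\mathcal O(\bar c_A^2d_0^2/(\sigma k^2))$; see [3, 4]. This bound gives up the benefit of small local curvature. We ask whether both gains can be had together.

**Definition 1.1.** *The class $\mathcal P(\sigma,\hat c,d_0)$ consists of the instances of (2), in any dimension, with a starting point $x^0$ within distance $d_0$ of a minimizer, such that the gradient flow $\dot u=-\nabla f_\sigma(u)$, $u(0)=x^0$, satisfies*

$$c_A(u(q))\le\hat c,\qquad\|\nabla f_\sigma(u(q))\|\le\hat c\qquad\text{for all }q\ge0.\tag{3}$$

*A method knows $\sigma,\hat c,d_0$ and $x^0$. An oracle call at $x$ returns $f_\sigma(x)$, $\nabla f_\sigma(x)$ and $c_A(x)$.*

The closest work on local curvature is that of Mishkin et al. [5]. They bound the error of an accelerated method by the curvature along its own iterates, which (3) does not control. Accelerated rates under generalized smoothness [6, 7] assume a curvature inequality at every point. Lower bounds for bilinear saddle problems [8] and for relative smoothness [9, 10] also concern global constants. To our knowledge, the complexity under (3) has not been determined.

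**Our contributions:** For an absolute constant $C_0$ and $\hat cd_0\ge C_0\max\{\sigma,\varepsilon\}$, we prove that

$$\Theta\Big(\frac{\hat c\,d_0}{\sqrt{\sigma\varepsilon}}\,\max\Big\{1,\frac\varepsilon\sigma\Big\}^{1/4}\Big)\tag{4}$$

calls are necessary and sufficient for a deterministic method to guarantee $f_\sigma(x)-f_\sigma^*\le\varepsilon$ on $\mathcal P(\sigma,\hat c,d_0)$. The first factor is the usual accelerated complexity, and the second is the price of locality. The second factor matters because the smoothing error bound of [1] is $\nu\sigma$ up to a logarithm, so the natural accuracy is $\varepsilon\approx\nu\sigma$. The lower bound remains valid if (3) is also imposed on the iterates of the gradient method of [1].

**Paper organization:** Section 2 gives the method and its analysis. Section 3 constructs the matching example and compares the rates.

## 2. OPTIMIZATION FRAMEWORK

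The function $F(x):=f_\sigma(\sigma x/\hat c)/\sigma$ has the form (2) with smoothing parameter 1 and data $A/\hat c$, $G/\sigma$, $c/\hat c$. We therefore take $\sigma=\hat c=1$ in this section. The distance bound and the accuracy become

$$R:=\hat cd_0/\sigma,\qquad\eta:=\varepsilon/\sigma.$$

We assume $R\ge1$. The letter $C$ denotes absolute constants.

### 2.1. Growth of the local constant

Let $\|h\|_y^2:=\langle\nabla^2b(y)h,h\rangle$, so that $c_A(x)=\max\{\|A^Th\|:\|h\|_{y(x)}\le1\}$. Put

$$B_y(y'):=b(y')-b(y)-\langle\nabla b(y),y'-y\rangle,\qquad r:=\|y'-y\|_y.$$

By [4, Theorems 4.1.5–4.1.8], $B_y(y')\ge\omega(r):=r-\ln(1+r)$. Moreover, if $r<1$, then $y'\in\operatorname{int}\mathcal Y$ and

$$B_y(y')\le\omega_*(r):=-r-\ln(1-r),\qquad(1-r)\|\cdot\|_y\le\|\cdot\|_{y'}\le\frac{\|\cdot\|_y}{1-r}.\tag{5}$$

Write $D(x,x'):=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$. Part (a) of the next lemma carries (3) to points off the flow.

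**Lemma 2.1.** *For all $x,x'$:*

*(a) $c_A(x')\le(2+4D(x,x'))\,c_A(x)$.*

*(b) If $D(x,x')\le\frac1{12}$, then $\frac12c_A(x)\le c_A(x')\le2c_A(x)$ and $\|\nabla F(x')-\nabla F(x)\|^2\le3c_A(x)^2D(x,x')$.*

*(c) If $c_A(x)\|x'-x\|\le\frac12$, then $D(x',x)\le\frac14$ and $\|\nabla F(x')-\nabla F(x)\|\le2c_A(x)^2\|x'-x\|$.*

*Proof.* Let $y=y(x)$ and $y'=y(x')$. Then $D(x,x')$ is the loss in the maximization (2) at $x$ when $y$ is replaced by $y'$. Since $Ax-\nabla b(y)\in\partial G(y)$, we get $D(x,x')\ge B_y(y')$.

For (a), let $\|h\|_{y'}=\frac12$. We have $\omega(r)\ge r/2-\omega_*(\frac12)$ and $\omega_*(\frac12)<\frac14$. The triangle inequality and (5) give

$$\|h\|_y-\tfrac12\le B_y(y'+h)+B_y(y'-h)\le2B_y(y')+\tfrac12.$$

Hence $\|\cdot\|_y\le(2+4D(x,x'))\|\cdot\|_{y'}$, which proves (a).

For (b), $\omega(\frac12)>\frac1{12}$ forces $r<\frac12$, and then $\omega(r)\ge r^2/3$. Now use (5) and $\|A^T(y'-y)\|\le c_A(x)r$.

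For (c), let $\gamma=c_A(x)\|x'-x\|$. By [1, Lemma 2.1], proved in [3, Lemma 3], the two quantities are at most $\omega_*(\gamma)$ and $c_A(x)\gamma/(1-\gamma)$. □

### 2.2. A momentum method with analytic trial step

The method limits its momentum so that it stays near the flow, which it never computes. The limit is a mass $m(\theta)$, $\theta\ge0$, with an associated time $t(\theta)$:

$$m(0)=\sqrt R,\qquad m'=\frac{m}{4+4(R^2/m)^{1/3}},\qquad t:=4m+6(Rm)^{2/3}.\tag{6}$$

Thus $0\le m'\le m/4$, $t'=m$ and $t(0)\le10R$. We write $m_k=m(\theta_k)$, $t_k=t(\theta_k)$ and $g_k=\nabla F(x^k)$.

> **Algorithm 1** (*Barrier method with limited momentum*)
>
> Set $z^0=x^0$ and $\theta_0=0$. For $k=0,1,\dots$:
>
> 1. Set $c_k=\max\{1,c_A(x^k)\}$ and $\bar\delta_k=1/(4c_k\sqrt{m_k})$.
> 2. For $\delta\in[0,\bar\delta_k]$, define $a(\delta)=t(\theta_k+\delta)-t_k$ and $x(\delta)=e^{-\delta}x^k+(1-e^{-\delta})(z^k-a(\delta)g_k)$.
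> 3. If $D(x^k,x(\bar\delta_k))\le\frac1{12}$, take $\delta_k=\bar\delta_k$ (a *full step*). Otherwise bisect $[0,\bar\delta_k]$ to find $\delta_k$ with $\frac1{24}\le D(x^k,x(\delta_k))\le\frac1{12}$ (a *short step*).
> 4. Set $a_k=a(\delta_k)$, $x^{k+1}=x(\delta_k)$, $z^{k+1}=z^k-a_kg_{k+1}$ and $\theta_{k+1}=\theta_k+\delta_k$.
>
> Report the iterate with the least value of $F$.

The update and the following one-step inequality come from the optimistic averaging form of acceleration [11]. The new ingredients are the schedule (6) and the comparison with the flow in Lemma 2.3.

**Lemma 2.2.** *Let $E$ be $F$ minus an affine function with gradient $\bar g$. Let $v\in\mathbb R^n$, $v^+=v-a_k\bar g$ and $D_k=D(x^k,x^{k+1})$. Then*

$$\begin{aligned}&\frac{a_kE(x^{k+1})}{1-e^{-\delta_k}}+\frac12\|z^{k+1}-v^+\|^2+\frac{m_k}2D_k\\&\qquad\le\frac{a_kE(x^k)}{e^{\delta_k}-1}+\frac12\|z^k-v\|^2+a_k\big[E(v^+)-D(v^+,x^{k+1})\big].\end{aligned}\tag{7}$$

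*Proof.* Put $a=a_k$, $p=a/(e^{\delta_k}-1)$, $\tilde z=z^k-ag_k$ and $h=g_{k+1}-\bar g$. Then $p+a=a/(1-e^{-\delta_k})$ and $(p+a)x^{k+1}=px^k+a\tilde z$. Expanding $E$ at $x^{k+1}$ gives

$$pE(x^k)+aE(v^+)=(p+a)E(x^{k+1})+pD_k+aD(v^+,x^{k+1})-a\langle h,\tilde z-v^+\rangle.$$

Since $z^k-v=z^{k+1}-v^++ah$ and $\tilde z=z^{k+1}+a(g_{k+1}-g_k)$,

$$a\langle h,\tilde z-v^+\rangle\le\tfrac12\|z^k-v\|^2-\tfrac12\|z^{k+1}-v^+\|^2+\tfrac{a^2}2\|g_{k+1}-g_k\|^2.$$

As $\delta_k\le\frac14$, we have $\delta_km_k\le a\le e^{1/16}\delta_km_k$ and $p\ge\frac34m_k$. By Lemma 2.1(b), the last term above is at most $\frac14m_kD_k$. □

We first take $E=F-F^*$ and $v=x^*$, a minimizer within distance $R$ of $x^0$. From $m'\le m/4$ we get $a_k\le(e^{\delta_k}-1)m_k$ and $m_{k+1}\le a_k/\delta_k+a_k/4$. Also $1/(1-e^{-\delta})\ge1/\delta+\frac12$. Let $\Delta_k=F(x^k)-F^*$, so that $\Delta_0\le R$. Summing (7) gives

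$$m_k\Delta_k+\tfrac12\|z^k-x^*\|^2+\tfrac14\sum_{j<k}a_j\Delta_{j+1}\le\tfrac32R^2,\qquad\text{hence}\quad\min_{j\le k}\Delta_j\le\frac{16R^2}{t_k}.\tag{8}$$

To show that $t_k$ grows quickly, we prove that the curvature met by the method is bounded on average.

**Lemma 2.3.** *Under (3), $\sum_{j<k}(a_jc_j+m_jD_j)\le Ct_k$ for all $k$.*

*Proof.* *Step 1: an estimate on the flow.* The function $\rho(q)=\|\nabla F(u(q))\|^2$ is nonincreasing and at most $R^2/q^2$ [12, Theorems 3.1–3.2]. Let $q_1\le q\le q_2$ and $\rho_i=\rho(q_i)$. In the spirit of [13], we claim that

$$\int_{q_1}^{q_2}D(u(q),u(q'))\,dq'\le(q_2-q_1)^2(\rho_1-\rho_2).\tag{9}$$

By the flow equation, the left side equals

$$\int_{q_1}^{q_2}\big(F(u(q))-F(u(q'))\big)dq'+\tfrac12\|u(q_1)-u(q)\|^2-\tfrac12\|u(q_2)-u(q)\|^2.$$

Put $l_1=q-q_1$ and $l_2=q_2-q$. The first term is at most $\frac12(l_2^2\rho_1-l_1^2\rho_2)$, and the second is at most $\frac12l_1^2\rho_1$. Convexity gives $\sqrt{\rho_1}\|u(q_2)-u(q)\|\ge F(u(q))-F(u(q_2))\ge l_2\rho_2$. Hence $\|u(q_2)-u(q)\|^2\ge l_2^2(2\rho_2-\rho_1)$, and (9) follows.

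*Step 2: comparison with the future of the flow.* Let $T(\theta)=\int_0^\theta(m-m')$ and $U=u\circ T$. Then $\frac34m\le T'\le m$ and $\int_\theta^\infty e^{\theta-s}T'(s)\,ds=m(\theta)$. Define

$$v(\theta)=\int_\theta^\infty e^{\theta-s}U(s)\,ds,\qquad\mathcal E_\theta(x)=\int_\theta^\infty e^{\theta-s}D(x,U(s))\,T'(s)\,ds.$$

The function $\mathcal E_\theta$ is $m(\theta)F$ minus an affine function with gradient $-v'(\theta)$. So (7) applies with

$$E=\frac1{a_k}\int_{\theta_k}^{\theta_{k+1}}\mathcal E_\theta\,d\theta,\qquad v=v(\theta_k),\qquad v^+=v(\theta_{k+1}).$$

Since $e^{-\theta}\mathcal E_\theta(x)$ is nonincreasing in $\theta$,

$$(1-e^{-\delta_k})\mathcal E_{\theta_{k+1}}\le a_kE\le(e^{\delta_k}-1)\mathcal E_{\theta_k}.$$

The function $E-D(\cdot,x^{k+1})$ is affine, so its value at $v^+$ is the weighted average of its values at the points $U(s)$, $s\ge\theta_{k+1}$. By (3) and Lemma 2.1(a,b), $D(U(s),x^{k+1})\ge c_k/8-1/2$. Therefore $V_k=\mathcal E_{\theta_k}(x^k)+\frac12\|z^k-v(\theta_k)\|^2$ satisfies

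$$V_{k+1}+\frac{a_kc_k}8+\frac{m_kD_k}2\le V_k+\frac{a_k}2+2\int_{\theta_k}^{\theta_{k+1}}\psi,\qquad\psi(\theta):=\int_\theta^\infty e^{\theta-s}\mathcal E_\theta(U(s))\,ds.\tag{10}$$

We have $T(\theta+S)-T(\theta)\le Se^{S/4}m(\theta)$. Also $\|U(s)-x^0\|\le T(s)$ and $D(x^0,U(s))\le2T(s)$ by (3). Thus $V_0\le CR\le Ct_0$.

*Step 3: the error term.* Let $\varrho=\rho\circ T$. For $s,s'\ge\theta$,

$$e^{\theta-s}e^{\theta-s'}\le\int_0^\infty e^{-S}\,\mathbf 1\{s,s'\le\theta+S\}\,dS.$$

Together with (9), this gives

$$\psi(\theta)\le m(\theta)^2\int_0^\infty S^3e^{-S/2}\big(\varrho(\theta)-\varrho(\theta+S)\big)dS.$$

Since $t\le10R+\frac43T\le12\max\{R,T\}$, we have $\varrho\le144R^2/t^2\le4R^{2/3}m^{-4/3}$. By (6), $m'\varrho\le1$. Integrating by parts and using $\int_\theta^{\theta+S}\varrho\le S\varrho(\theta)$, we obtain

$$\int_0^{\theta_k}m(\theta)^2\big(\varrho(\theta)-\varrho(\theta+S)\big)d\theta\le S\Big(R+2\int_0^{\theta_k}mm'\varrho\Big)\le S(R+2t_k).$$

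Hence $\int_0^{\theta_k}\psi\le Ct_k$. Summing (10) completes the proof. □

**Theorem 2.1.** *Let $R\ge1$ and $0<\eta\le R$. On $\mathcal P(\sigma,\hat c,d_0)$, Algorithm 1 reaches accuracy $\varepsilon$ within $CR(\eta^{-1/2}+\eta^{-1/4})$ oracle calls.*

*Proof.* We first bound the cost of bisection. Apply Lemma 2.1(c) to a step of length $1/(2c_k)$ along $-g_k$. With (8), this gives $\|g_k\|\le c_k(2\Delta_k+\frac12)\le4c_kR^2$. Since $\|z^k-x^*\|\le2R$ and $R\le m_k^2$, the points $z^k-a(\delta)g_k$ lie within $4m_k^5$ of $x^*$. By induction, so does $x^k$. It follows that $\|dx/d\delta\|\le10m_k^5$.

Suppose that $i$ halvings have failed, and let $w,w'$ be the trial points at the two ends of the current interval. Then

$$D(x^k,w)<\tfrac1{24},\qquad D(x^k,w')>\tfrac1{12},\qquad c_k\|w-w'\|\le3m_k^52^{-i},\qquad c_k\|x^k-w'\|\le3m_k^5.$$

Once $3m_k^52^{-i}\le\frac14$, Lemma 2.1(b,c) yields

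$$\tfrac1{24}<D(x^k,w')-D(x^k,w)\le\langle\nabla F(w)-\nabla F(w'),x^k-w'\rangle\le72m_k^{10}2^{-i}.$$

A short step therefore uses at most $C\ln(2m_k)$ calls, and it has $m_kD_k\ge m_k/24$. A full step uses one call and has $a_kc_k\ge\sqrt{m_k}/4$. In both cases, step $k$ uses at most $C(a_kc_k+m_kD_k)/\sqrt{m_k}$ calls.

Now consider the steps with $t_k\in[q,2q)$. For these, $t_{k+1}\le4q$ and $m_k\ge\min\{q/8,(q/12)^{3/2}/R\}$. By Lemma 2.3 they use at most $C(q^{1/2}+R^{1/2}q^{1/4})$ calls in total. Sum over $q=2^it_0\le16R^2/\eta$ and apply (8). □

## 3. LOCAL VS. GLOBAL CURVATURE

We now show that Theorem 2.1 is optimal. Revealing hidden directions one at a time through a smoothed maximum is classical [14, 15]. Our example uses the barrier to smooth two such maxima by different amounts. The flow meets only the strongly smoothed one, while a method that skips ahead is stopped by the other.

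### 3.1. A hard instance

For $0<s_0\le s_1$, take $c=0$, $Ax=(x,0)$ and

$$\mathcal Y=\{(g,s):\|g\|\le s\le2s_1\},\qquad b(g,s)=-\ln(s^2-\|g\|^2)-\ln(2s_1-s).$$

This barrier has parameter 3. A *piece* is a convex function $\phi$ on $\mathbb R^n$ with a *level* $s_\phi\in\{s_0,s_1\}$ and Lipschitz constant at most $s_\phi/2$. A finite family of pieces defines

$$\Phi(x,\lambda)=\max_\phi\{\phi(x)+\lambda s_\phi\},\qquad G=\Phi^*.$$

On $\operatorname{dom}G$ we have $\|g\|\le s/2$ and $s_0\le s\le s_1$. Thus $f$ is the maximum of the pieces.

The optimality condition of (2) says that $y(x)=(g,s)$ exactly when

$$(g,s)\in\partial\Phi(\hat x,\lambda),\qquad\hat x=x-\mu g,\qquad\mu=\frac{2\sigma}{s^2-\|g\|^2},\qquad\lambda=\mu s-\frac\sigma{2s_1-s}.\tag{11}$$

Call a piece *active* if it attains $\Phi(\hat x,\lambda)$. Then $(g,s)$ is a convex combination of subgradients and levels of active pieces, and $g=\nabla f_\sigma(x)$. Moreover,

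$$\lambda>0,\qquad\mu\le\frac{8\sigma}{3s^2},\qquad\sqrt{\sigma/\mu}\le c_A(x)\le s.\tag{12}$$

The lower bound on $c_A$ comes from a direction $(h,0)$ with $h\perp g$. The upper bound holds because $y\pm h\in\mathcal Y$ whenever $\|h\|_y\le1$.

Fix integers $N\ge1$ and $L\ge10^4$ with $L^2\ge10^5N$. Set

$$M=NL,\qquad Q=L^2,\qquad\sigma=\frac Q{10^4N},\qquad s_0=2\sqrt\sigma,\qquad s_1=32Ns_0.$$

Then (11) and (12) give

$$\mu\le(s_0/s)^2\le1,\qquad\lambda s_1\le Q/100.\tag{13}$$

Write $x=(\tau,\xi)\in\mathbb R\times\mathbb R^{2M}$. For orthonormal $v_1,\dots,v_M$, put

$$\zeta_i=\sqrt M\langle v_i,\xi\rangle,\qquad w=\frac1M\sum_i\zeta_i.$$

Split the indices into $N$ blocks of size $L$. If $i$ is the $l$-th index of block $j(i)$, let $h_i=Q+lL\in(Q,2Q]$. Let $o_i=iQ/(1000M)$, and define

$$\ell_j(\tau)=-\tau-\frac1N\sum_{p=1}^j(\tau+12pQ),\qquad\ell=\max_{0\le j\le N}\ell_j.$$

For $1\le j\le N$, we have $\ell=\ell_j$ on $I_j=[-12(j+1)Q,-12jQ]$, where $I_N$ is extended to $-\infty$. Everywhere,

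$$\ell(\tau)-\ell_j(\tau)\ge\operatorname{dist}(\tau,I_j)/N.\tag{14}$$

The pieces of level $s_0$ are $\ell$, the constant $-NQ$, and

$$P_i=\ell_{j(i)}(\tau)+\frac{h_i-\zeta_i}{2N},\qquad W_1=-\frac\tau2+\frac w{16},\qquad W_2=-\frac w4.$$

The pieces of level $s_1$ are

$$Z=-\frac\tau2+\frac{\|\xi\|}{64}+\frac Q{500},\qquad H_i=o_i-\zeta_i.$$

The Lipschitz conditions follow from $4+L/(4N)\le\sigma$ and $M\le N^2\sigma$. The starting point is $x^0=(-12(N+1)Q,0)$.

Let $x^*$ have $\xi\in\operatorname{span}\{v_i\}$ and $\tau=\zeta_1=\dots=\zeta_M=5NQ$. There $(0,s_0)$ satisfies (11), with the constant piece active. So $x^*$ is a minimizer, $\|x^*-x^0\|\le30NQ$, and $f_\sigma^*=-NQ-\sigma b(0,s_0)$.

The point $y=(\nabla H_i,s_1)$ has $G(y)\le-o_i$ and $b(y)\le b(0,s_0)$. Substituting it into (2) shows that

$$\zeta_i(x)=0\text{ for some }i\quad\Longrightarrow\quad f_\sigma(x)-f_\sigma^*>NQ.\tag{15}$$

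Below, a hat denotes a value at $\hat x$, and all pieces are evaluated at $\hat x$. Their slopes in $\tau$ lie in $[-2,0]$, so $\tau\le\hat\tau\le\tau+2$.

**Lemma 3.1.** *We have $\max\{c_A,\|\nabla f_\sigma\|\}\le s_0$ along the gradient flow from $x^0$, and at all iterates of the gradient method of [1] from $x^0$.*

*Proof.* Delete the pieces of level $s_1$ and consider either trajectory for the remaining family. We show that, at each corresponding $\hat x$, every deleted piece lies more than $Q/100$ below some remaining piece. By (11) and (13), the full family then has the same trajectory, with $s=s_0$, and (12) proves the lemma.

By (12), the step size of [1] is at most $\mu$. Interpolate its iterates linearly, with time equal to step size. Both trajectories then satisfy $\dot x=-g$ and $\hat x=x+\vartheta\dot x$ for some $\vartheta\in[0,1]$. In particular, $\tau$ is nondecreasing, $|\hat w-w|\le1$, and $\xi$ stays in $\operatorname{span}\{v_i\}$.

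*Phase 1: $\tau\le-10Q$.* While $|w|\le3Q$, only $\ell$ and the $P_i$ can be active. Thus $\dot\tau\in[1,2]$ and $\dot\zeta_i=p_iL/2$, where $p_i$ is the weight of $P_i$. If $p_i>0$, then $P_i\ge\ell$, so $\zeta_i\le\hat\zeta_i\le h_i$. Hence $\zeta_i$ and $\hat\zeta_i$ stay in $[0,h_i]$, and the condition on $w$ persists. Throughout this phase, $\ell$ exceeds $Z$ and every $H_i$ by more than $Q$.

By (14), $P_i$ can be active only if $\operatorname{dist}(\hat\tau,I_{j(i)})\le Q$. While $\tau+12jQ\in[-10.5Q,-1.5Q]$, only $\ell$ and the pieces of block $j$ can therefore be active. This lasts for time at least $4.5Q$. If $\ell$ were never active then, the sum of the $\zeta_i$ in the block would grow by more than $2QL$, which is impossible. When $\ell=\ell_j$ is active, every index in the block has $\hat\zeta_i\ge h_i$, so $\zeta_i\ge Q$. Thus Phase 1 ends with all $\zeta_i\in[Q,2Q]$.

*Phase 2: $\tau\ge-10Q$.* While all $\zeta_i\ge0$, (14) shows that no $P_i$ is active. All $\zeta_i$ then move at the common speed $\dot w$. Only $W_1$ can decrease $w$, and $\dot w\ge-\dot\tau/8$.

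If $W_1$ is active, comparison with $\ell$ and $W_2$ gives $-\hat w/8\le\hat\tau\le5\hat w/8$. When $w\le2Q$, this confines $\tau$ to $[-Q/4-3,\,5Q/4+1]$. Hence $\min\{w,2Q\}$ loses at most $(1.5Q+4)/8\le Q/4-1$ in total, and the condition $\zeta_i\ge0$ persists.

Consequently $\chi:=\min_i\hat\zeta_i\ge3Q/4$, and both $\hat w$ and $\|\hat\xi\|$ lie in $[\chi,\chi+Q]$. Therefore

$$W_1-Z\ge\frac{3\chi-Q}{64}-\frac Q{500}>\frac Q{100},\qquad W_2-H_i\ge\frac{3\chi-Q}4-\frac Q{1000}>\frac Q{100}.\qquad\square$$

The next lemma shows that one call reveals at most three directions.

**Lemma 3.2.** *Let $S\subset\{1,\dots,M\}$ with $|S|+3\le M/16$, and let $\zeta_i(x)=0$ for all $i\notin S$. Form $S^+$ by adding to $S$:*

- *the largest index $i^*\notin S$;*
- *for each of the at most two blocks $j$ with $\operatorname{dist}(\tau,I_j)\le2Q$, its index outside $S$ with the largest $h_i$, if there is one.*

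*Then $y(x)$ and the oracle answer at $x$ depend on the vectors $v_i$ only through those with $i\in S^+$.*

*Proof.* Keep only $\ell$, the constant, $Z$, and the $P_i,H_i$ with $i\in S^+$, and solve (11) for this family. It suffices to show that restoring the other pieces does not increase $\Phi(\hat x,\lambda)$. Then (11) still holds, and $G(y)=\langle y,(\hat x,\lambda)\rangle-\Phi(\hat x,\lambda)$ is unchanged.

Let $p_i,q_i$ be the weights of $P_i,H_i$. The piece $Z$ only shrinks $\hat\xi$ radially, so

$$0\le\hat\zeta_i\le\mu(p_iL/2+q_iM)\qquad(i\notin S).\tag{16}$$

Thus $\hat\zeta_i=0$ outside $S^+$. Since $s\ge\max\{s_0,q_is_1\}$, (13) gives $\mu q_i\le1/(32N)$. So $\hat\zeta_i\le L$ outside $S$. We now check the omitted pieces.

*The pieces $P_i$.* If $\operatorname{dist}(\tau,I_{j(i)})>2Q$, then $P_i\le\ell$ by (14). Otherwise the added index $i'$ of that block has $h_{i'}\ge h_i+L$, so $P_i\le P_{i'}$.

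*The piece $W_1$.* By Cauchy–Schwarz, $\hat w\le\sqrt{|S^+|/M}\,\|\hat\xi\|\le\|\hat\xi\|/4$. Hence $W_1\le Z$, which suffices because $\lambda>0$.

*The pieces $H_i$.* Suppose that $o_i+\lambda s_1>\Phi(\hat x,\lambda)$ for some $i\notin S^+$. Then $Z$ and all retained $H_{i'}$ are below $o_i\le Q/1000$. This gives $\hat\tau>Q/500$ and $\hat\zeta_{i'}>-Q/1000$. By (14), every retained piece of level $s_0$ is then at most $-Q/500<-L\le H_{i^*}$, so it is inactive. Therefore $s=s_1$ and $p_{i^*}=0$. Now (13) and (16) give

$$\hat\zeta_{i^*}\le\frac L{1024N}<\frac Q{1000M}\le o_{i^*}-o_i.$$

Thus $H_{i^*}>o_i$, a contradiction.

*The piece $W_2$.* We have $W_2\le\max\{0,-\hat w\}\le\max_{i\le M}H_i$, so the previous case covers it. □

### 3.2. The lower bound

**Theorem 3.1.** *There are absolute constants $C_0,C_1$ with the following property. Let $R\ge C_0\max\{1,\eta\}$. For every deterministic method making at most $R(\eta^{-1/2}+\eta^{-1/4})/C_1$ calls, some instance in $\mathcal P(\sigma,\hat c,d_0)$ makes its error exceed $\varepsilon$. This instance has $\nu=3$, and the bounds (3) also hold at the iterates of the gradient method of [1].*

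*Proof.* Run a method with $k\le M/48$ calls on the instance above, starting from $S=\emptyset$. At each call, choose the new vectors in Lemma 3.2 orthogonal to the earlier ones and to the $\xi$-parts of all queries so far, including the current one. Answer using $S^+$, and replace $S$ by $S^+$.

At the end, choose the remaining $v_i$ orthogonal also to the output. The dimension $2M$ allows this. By Lemma 3.2, every answer is correct for the final instance. By (15), the error exceeds $NQ=10^4N^2\sigma$.

By Lemma 3.1, the normalized distance of this instance is at most $30NQs_0/\sigma=6000N^{3/2}L$. For $\eta\ge1$, choose

$$N=\lceil\sqrt\eta\,\rceil,\qquad L=\lfloor R/(6000N^{3/2})\rfloor.$$

The conditions on $L$ hold if $C_0$ is large enough, and $M\ge R\eta^{-1/4}/C$. Rescaling as in Section 2 proves this case.

For $\eta<1$, the classical construction suffices. Take $M=\lfloor R/(4\sqrt\eta)\rfloor$, $\sigma=1/\eta$, $s_0=s_1=2M\sqrt\sigma$ and $x^0=0$, with the pieces $-1$ and $i/M-\zeta_i$. The bounds (3) hold everywhere with $\hat c=s_0$. There is a minimizer of norm 2, and $2s_0/\sigma\le R$.

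By (12), $\mu\le M^{-2}$. If we retain only the revealed indices and the largest unrevealed index $i^*$, then $\hat\zeta_{i^*}\le1/M$, so its piece dominates the omitted ones. Each call thus reveals one index. After fewer than $M$ calls, the substitution used for (15) gives error at least

$$1+\frac1M+\sigma\ln\Big(1-\frac1{4M\sigma}\Big)>1=\eta\sigma.\qquad\square$$

Theorems 2.1 and 3.1 together prove (4).

### 3.3. Comparison of rates

**Corollary 3.1.** *If $\hat cd_0\ge\sigma$, the error of Algorithm 1 on $\mathcal P(\sigma,\hat c,d_0)$ after $k$ calls is at most $C\hat c^2d_0^2/(\sigma k^{4/3})$. For every $k$, there is a ratio $\hat cd_0/\sigma$ of order $k^{4/3}$ at which no deterministic method improves this guarantee by more than an absolute factor.*

*Proof.* By Theorem 2.1 and $\Delta_0\le R$, the normalized error is at most $\min\{R,\,C(R^2/k^2+R^4/k^4)\}$. The first claim follows from

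$$\min\{R,R^4/k^4\}\le R^{2/3}(R^4/k^4)^{1/3}=R^2/k^{4/3}.$$

For the second, apply Theorem 3.1 with $\eta=R/C_0$ and $R$ a large constant times $k^{4/3}$. □

Table 1 compares the guarantees. Its last column evaluates them at the accuracy $\varepsilon=\nu\sigma$ of the smoothing itself.

**Table 1:** Guarantees for the smoothed problem, up to absolute constants

| Method | Where the bound is assumed | Error after $k$ calls | Calls for $\varepsilon=\nu\sigma$ |
|---|---|---|---|
| Gradient method [1] | at its iterates | $\hat c^2d_0^2/(\sigma k)$ | $\nu\,\hat c^2d_0^2/\varepsilon^2$ |
| Fast gradient method [3, 4] | everywhere | $\bar c_A^2d_0^2/(\sigma k^2)$ | $\nu^{1/2}\,\bar c_Ad_0/\varepsilon$ |
| Algorithm 1 | along the flow | $\hat c^2d_0^2/(\sigma k^{4/3})$ | $\nu^{3/4}\,\hat cd_0/\varepsilon$ |

The $1/\varepsilon$ dependence sought in [1] is therefore available with the local constant, at the cost of a factor $\nu^{1/4}$.

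## 4. CONCLUSIONS

When the curvature and gradient of a barrier smoothing are bounded only along the gradient flow, its deterministic oracle complexity is (4), and the best uniform rate is $k^{-4/3}$. Self-concordance makes partial acceleration possible, because $c_A$ grows at most linearly with the Bregman distance from the flow. The cone example rules out full acceleration.

The results have two limits. The upper bound assumes (3) on the flow, and we have not proved it from a bound on the discrete iterates of [1] alone. The lower bound concerns black-box access to $f_\sigma$ at a fixed $\sigma$. It does not cover methods that randomize, change $\sigma$, or access $G$ directly.
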